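\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vzero}{\mathbf{0}}

\begin{document}

\title{CGD: Global Linear Convergence from a Single Norm Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Gradient regularization adds a multiple of the squared gradient norm to an objective function. Constrained Gradient Descent (CGD), due to Saxena, Bodas and Yardi, is steepest descent on the regularized function. Their convergence proof bounds the length of the search direction, separately bounds its alignment with the gradient, and then weighs one bound against the other. In this work, we prove their theorem with one estimate. We compare the CGD step with the ordinary gradient step of size $1/L$, and the relative error can be read off from the eigenvalues of the Hessian. The shorter argument also gives more. It widens the range of step-sizes by a factor of $1+2\lambda L$ and yields a linear rate, under the same PL assumption, on the whole range. We show that this range and the guaranteed decrease per step are best possible.

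\keywords{Gradient Regularization \and Linear Convergence \and PL Inequality.}
\end{abstract}

\section{Introduction}

Gradient descent (GD) is often applied to a modified loss function in the hope of reaching better minima. A popular modification of a loss $f$ is $g=f+\lambda\|\nabla f\|^2$, which has been used to steer neural networks towards flat minima \cite{barrett,zhao}. Saxena, Bodas and Yardi \cite{cgd} study GD on $g$ as a line-search method for $f$, under the name Constrained Gradient Descent (CGD). Their main theorem \cite[Theorem~1]{cgd} concerns a convex, $L$-smooth $f$. With $\beta=1+2\lambda L$, it says that every step-size $0<\alpha<2/(L\beta^2)$ decreases $f$ and drives its gradient to zero. Under the Polyak--\L{}ojasiewicz (PL) inequality with constant $\mu$, it also gives the linear rate $1-\mu/(L\beta^2)$ at $\alpha=1/(L\beta^2)$.

To see the idea of our proof, take the opening example of \cite{cgd}, where $f(\vx)=x_1^2+2x_2^2$, $L=4$, $\lambda=0.4$ and $\alpha=0.05$. The GD step of size $1/L$ is $\vs=-\nabla f/4$, and the CGD step is $\mathrm{diag}(0.52,\,0.84)\,\vs$. The CGD step is therefore at distance less than $\|\vs\|$ from $\vs$. Any such step lowers $f$, because the quadratic upper bound on $f$ is smallest at $\vs$ and depends only on the distance from $\vs$. So this distance is the only quantity that needs an estimate.

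The proof in \cite{cgd}, which is the only one we know of for this theorem, follows the textbook analysis of GD \cite[Theorem~4.25]{beck}. It expands $\|\nabla g\|^2$ into three terms and bounds them, proves a second bound for $\nabla f^T\nabla g$, and substitutes both into the smoothness inequality. That proof is already elementary, and what we shorten is this part, the one specific to CGD. The passage from a decrease in one step to convergence is classical \cite{polyak,karimi}, and we keep it.

Relative errors are a standard tool, and we claim no credit for the completed square that goes with them. Ajalloeian and Stich \cite[Sect.~4.1]{biased} give such a descent inequality for biased gradients, and the same viewpoint has been applied to sharpness-aware minimization \cite{khanh,adly}. If one treats $\nabla g$ itself as the inexact gradient, the relative error can be as large as $2\lambda L$, so only $2\lambda L<1$ is covered. We treat $\alpha L\nabla g$ as the inexact gradient instead, which covers every $\lambda$. CGD can also be analysed as a variable metric method, by changing the inner product at each step. Uschmajew and Vandereycken \cite{uv} obtain optimal rates for such methods on strongly convex functions, and they convert inexact gradient steps into variable metric steps. We use that connection in the opposite, easier direction.

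This note contributes the following:
\begin{itemize}
\item We prove all of \cite[Theorem~1]{cgd} from one norm bound, and we do so on the larger range $0<\alpha<2/(L\beta)$ (Theorem~\ref{thm:main}).
\item We show that neither this range nor the constant in our one-step inequality can be improved (Proposition~\ref{prop:sharp}).
\item We observe that the same proof covers the finite difference variant CGD-FD.
\end{itemize}

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:conv} contains the whole proof, and the rest of Section~\ref{sec:cgd} treats sharpness and CGD-FD. We close with a question left open.

\section{Notation and Preliminaries}\label{sec:prelim}

Vectors are written in boldface, $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices, and $I_n$ is the identity matrix. For a symmetric matrix, the spectral norm is the largest absolute value of an eigenvalue.

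Throughout, $f$ is twice differentiable on a convex domain $\mathcal{D}\subseteq\mathbb{R}^n$ with nonempty interior, and $H$ is its (symmetric) Hessian. We write $f_k$, $\nabla f_k$ and $H_k$ for the values at an iterate $\vx_k$. As in the setting of \cite{cgd}, the iterates lie in $\mathcal{D}$ and the optimal value $f^*=\inf_{\mathcal{D}}f$ is finite.\footnote{The first condition is automatic for $\mathcal{D}=\mathbb{R}^n$. The second holds in \cite{cgd} because a minimizer is presupposed, and it is used in the proof there. Without it, $f(x)=x$ shows that the gradients need not tend to zero.}

\subsection{Smooth Convex Functions}

We call $f$ \emph{$L$-smooth}, for $L>0$, if $\nabla f$ is $L$-Lipschitz. We start from the same two textbook facts as \cite{cgd}. If $f$ is convex and $L$-smooth, then for $\vx$ and $\vx+\vs$ in $\mathcal{D}$,
\begin{gather}
\text{all eigenvalues of } H(\vx) \text{ lie in } [0,L], \label{eq:hess}\\
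f(\vx+\vs)\le f(\vx)+\nabla f(\vx)^T\vs+\tfrac{L}{2}\|\vs\|^2. \label{eq:smooth}
\end{gather}
For completeness, we recall why they hold. Let $\vv=\vy-\vz$ with $\vy,\vz\in\mathcal{D}$. As $t\downarrow0$, the gradients at $\vx+t(\vy-\vx)$ and $\vx+t(\vz-\vx)$ differ by $tH(\vx)\vv+o(t)$. Since $\nabla f$ is monotone and $L$-Lipschitz, $0\le\vv^TH(\vx)\vv\le L\|\vv\|^2$. Such vectors $\vv$ fill a neighbourhood of $\vzero$, which gives Equation~\ref{eq:hess}. Taylor's theorem then gives Equation~\ref{eq:smooth}.

\section{Constrained Gradient Descent}\label{sec:cgd}

Fix $\lambda\ge0$ and let $\beta\triangleq1+2\lambda L\ge1$. The CGD iterates with step-size $\alpha$ are
\begin{equation}
\vx_{k+1}=\vx_k-\alpha B_k\nabla f_k,\qquad B_k\triangleq I_n+2\lambda H_k. \label{eq:cgd}
\end{equation}

\subsection{Global Linear Convergence of CGD}\label{sec:conv}

The linear rate needs the following condition.

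\begin{definition}[PL Inequality \cite{polyak}]
For $\mu>0$, we say that $f$ is $\mu$-PL when $\|\nabla f(\vx)\|^2\ge2\mu\,(f(\vx)-f^*)$ at every $\vx\in\mathcal{D}$.
\end{definition}

Since $\beta\le\beta^2$, the next statement contains \cite[Theorem~1]{cgd}.

\begin{theorem}\label{thm:main}
Run CGD on a convex, $L$-smooth function $f$ with $0<\alpha<\frac{2}{L\beta}$, and put $q\triangleq\max\{1-\alpha L,\ \alpha L\beta-1\}\in[0,1)$. Then:
\begin{enumerate}
\item $f_{k+1}\le f_k$ for all $k\ge0$, with strict inequality whenever $\nabla f_k\ne\vzero$.
\item The gradients $\nabla f_k$ converge to $\vzero$.
\item If $f$ is $\mu$-PL, then $f_k-f^*\le\rho^k(f_0-f^*)$ with $\rho\triangleq1-(1-q^2)\mu/L$. In particular, for $\alpha=\frac{1}{L\beta^2}$,
\[
f_k-f^*\le\left(1-\frac{\mu}{L(1+2\lambda L)^2}\right)^k(f_0-f^*).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Equation~\ref{eq:hess}, the symmetric matrix $I_n-\alpha LB_k$ has its eigenvalues in $[1-\alpha L\beta,\ 1-\alpha L]$, so its norm is at most $q$. Completing the square in Equation~\ref{eq:smooth}, with $\vs=-\alpha B_k\nabla f_k$, gives
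\begin{equation}
2L(f_k-f_{k+1})\ \ge\ \|\nabla f_k\|^2-\|(I_n-\alpha LB_k)\nabla f_k\|^2\ \ge\ (1-q^2)\|\nabla f_k\|^2. \label{eq:key}
\end{equation}
Part~1 follows at once. The left sides sum over $k$ to at most $2L(f_0-f^*)$, which gives Part~2.

The PL inequality turns Equation~\ref{eq:key} into $0\le f_{k+1}-f^*\le\rho\,(f_k-f^*)$. Hence $\rho\ge0$, except in the trivial case where every $f_k$ equals $f^*$, and induction gives the first bound of Part~3. For $\alpha=1/(L\beta^2)$ we have $q=1-\beta^{-2}$, so $1-q^2\ge1-q=\beta^{-2}$, which gives the second. \qed
\end{proof}

\begin{remark}
The two bounds in \cite{cgd} are $\|B_k\nabla f_k\|\le\beta\|\nabla f_k\|$ and $\nabla f_k^TB_k\nabla f_k\ge\|\nabla f_k\|^2$. For $\lambda>0$, the first is tight only if $H_k\nabla f_k=L\nabla f_k$, and the second only if $H_k\nabla f_k=\vzero$. Combining these incompatible worst cases is what produces the second factor of $\beta$. In the example of the introduction, $\alpha=0.05$ is above the old threshold $2/(L\beta^2)\approx0.028$ and below the new one, $2/(L\beta)\approx0.119$.
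\end{remark}

\subsubsection{Sharpness of the Estimate.}
Two functions of one variable show that Equation~\ref{eq:key} is exact in the worst case.

\begin{proposition}\label{prop:sharp}
Fix $L>0$ and $\lambda\ge0$. (a) For every $\alpha\ge2/(L\beta)$, Parts~1 and~2 of Theorem~\ref{thm:main} fail for some $f$ satisfying its hypotheses. (b) For every $0<\alpha<2/(L\beta)$, no constant larger than $1-q^2$ is valid in Equation~\ref{eq:key} for all such $f$.
\end{proposition}

\begin{proof}
For $f(x)=Lx^2/2$ and $x_0\ne0$, the iterates obey $x_{k+1}=(1-\alpha L\beta)x_k$. If $\alpha L\beta\ge2$, then $|x_k|$ never decreases, which proves (a). If $q=\alpha L\beta-1$, then Equation~\ref{eq:key} holds with equality, which proves (b) in this case.

If $q=1-\alpha L$, take $\epsilon>0$ and a function with $f'(x)=1+Lx-L\epsilon\arctan(x/\epsilon)$. Then $f''(x)=Lx^2/(x^2+\epsilon^2)\in[0,L]$, and $f$ has a minimizer because $f'$ changes sign. At $x_0=0$ we have $f'(0)=1$ and $f''(0)=0$, so $x_1=-\alpha$. As $\epsilon\to0$,
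\[
2L(f_0-f_1)=2L\int_{-\alpha}^0f'(x)\,dx\ \longrightarrow\ 2\alpha L-\alpha^2L^2=1-q^2,
\]
which completes (b). \qed
\end{proof}

\subsection{CGD-FD: The Same Proof for Finite Differences}

The variant CGD-FD of \cite{cgd} avoids the Hessian by replacing $H_k\nabla f_k$ with a difference quotient. Suppose that $\mathcal{D}=\mathbb{R}^n$ and that $H$ is continuous. For any $r>0$, this quotient is exactly
\[
\frac{\nabla f(\vx_k+r\nabla f_k)-\nabla f_k}{r}=\bar H_k\nabla f_k,\qquad
\bar H_k\triangleq\int_0^1H(\vx_k+tr\nabla f_k)\,dt.
\]
The average $\bar H_k$ is symmetric with eigenvalues in $[0,L]$, and the proof of Theorem~\ref{thm:main} used nothing else about $H_k$. The theorem therefore holds for CGD-FD with the same constants, whatever the size of $r$. It also survives the switch to plain GD steps that CGD-FD makes, since those steps replace $H_k$ by the zero matrix.

\section{Conclusions and Future Work}

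We derived the convergence theorem for CGD from the single bound $\|I_n-\alpha LB_k\|\le q$, and the condition $q<1$ turned out to describe the exact range of safe step-sizes. Our sharpness result concerns the decrease in one step relative to $\|\nabla f_k\|^2$. It does not show that the rate $\rho$ is optimal for a given $\mu$. The exact worst-case rate of CGD on convex PL functions remains to be determined.

\end{document}
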